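# Complete un-Skolemization of term patterns in first-order logic without equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that reports a clause set to a neighbor must first remove the function symbols that the neighbor does not know. Existing un-Skolemization procedures do this under sufficient conditions on the Skolem terms. This paper gives the necessary and sufficient condition on those terms, for first-order logic without equality and with arbitrary nesting. The *pattern* of a clause set records which Skolem terms occur together in a clause. We prove that every clause set with a given pattern can be replaced by one Skolem-free sentence with the same Skolem-free consequences if and only if an associated graph has bounded path length. In that case we compute the sentence. If no common function symbol of positive arity occurs inside a Skolem term, the condition is decidable and TOWER-complete, and the shortest replacement can have non-elementary size. Without this restriction the condition is undecidable.

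## 1 Introduction

In partition-based and agent-based theorem proving [1, 12, 13], agents cooperate on a refutation by exchanging sentences in their common language. Resolution can remove an agent's private predicates, but the resulting clauses still contain its private function symbols. These must be turned back into quantifiers before the clauses are sent. Kim [13] gives a report procedure for order-sorted first-order logic without equality, under the assumption that the functions involved are *acceptable*. This means that their arguments are distinct variables, their argument sets are nested, and no symbol heads two different terms of one clause. The procedure adapts that of McCune [15], and both may return failure. It is natural to ask which of these failures are unavoidable.

Un-Skolemization has been studied in several settings. Cox and Pietrzykowski [6] reverse the Skolemization of a single literal, and Chadha and Plaisted [5] use un-Skolemization to generate logical consequences. The SCAN algorithm [7] ends with an un-Skolemization step that can fail. Zheng and Schmidt [21] identify a class of guarded clauses on which such a step succeeds. In logic with equality, Blass and Gurevich [3] and Sevenster [18] classify single quantifier prefixes, where each Skolem symbol has just one argument list. The closest precursor of our criterion comes from data exchange. Kolaitis, Pichler, Sallinger and Savenkov [14] use bounded path length in a graph of nulls as a necessary condition for rewriting a plain second-order dependency into nested dependencies, and Hai and Quix [8] study algorithms for that rewriting. Plain dependencies have no nested terms, and the target there is a fixed fragment of first-order logic.

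We allow any number of clauses, repeated symbols, nested terms, and any first-order sentence as the output. With each pattern $P$ we associate an infinite graph $\Gamma(P)$, and we prove the following.

1. Every equality-free clause set with pattern $P$ has an un-Skolemization if and only if the paths of $\Gamma(P)$ have bounded length. One procedure handles all such patterns (Theorem 3.6).
2. If no common function symbol of positive arity occurs inside a Skolem term, this property is decidable and TOWER-complete. No elementary function bounds the size of the shortest un-Skolemization (Theorems 4.2 and 4.5).
3. If common unary function symbols may occur inside Skolem terms, the property is undecidable (Theorem 4.6).

Thus no correct method whose applicability depends only on the Skolem terms can cover more cases than ours. To our knowledge, this is the first such characterization for clause sets.

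Section 2 introduces patterns and their unification problems. Section 3 presents the procedure and the characterization. Section 4 treats the recognition problem, and Section 5 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Reports and sorts

Formulae are first-order and contain no equality unless we say otherwise. We fix a set $F$ of function symbols, possibly including constants, that are to be eliminated. We call them *Skolem symbols*, whatever their origin. All other symbols, including all predicates, are *common*. A *Skolem term* is a term whose leading symbol is in $F$. A formula is *common* if no symbol of $F$ occurs in it. Variables and constants have height $0$, and a compound term is one higher than its highest argument.

An *un-Skolemization* of a set $K$ of sentences is a common sentence $\theta$ such that $K\models\theta$ and $\theta$ implies every common consequence of $K$. By compactness, this says that for every set $B$ of common sentences,
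$$K\cup B\text{ is unsatisfiable}\iff\{\theta\}\cup B\text{ is unsatisfiable}.$$
An agent may therefore send $\theta$ in place of $K$ without knowing the receiver's knowledge base or query.

We treat sorts by relativization, which preserves unsatisfiability [13, Theorem 2.1]. Sort predicates are then common predicates, and reports are written in relativized form.

### 2.2 Patterns

A *pattern* is a finite list $P=(S_1,\dots,S_m)$ of finite nonempty sets of Skolem terms, each closed under taking Skolem subterms. We write $\bar t_i$ for a list of the terms of $S_i$ and $\bar x_i$ for a list of their variables. A *theory over $P$* is a set
$$K=\{\forall\bar x_i\,\psi_i(\bar x_i,\bar t_i)\mid 1\le i\le m\},$$
where the $\psi_i(\bar x_i,\bar z_i)$ are common formulae.

The pattern of a finite clause set lists the sets of Skolem terms of its clauses. Clauses without Skolem terms can be conjoined to any un-Skolemization of the rest, so we disregard them. A clause set is then equivalent to a theory over its pattern. The *generic* clause set $K_P$ consists of the unit clauses $R_i(\bar x_i,\bar t_i)$, with distinct predicates $R_i$.

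A *term over $P$* is built from variables and the function symbols occurring in $P$. The vertices of the graph $\Gamma(P)$ are the Skolem terms over $P$. Two distinct vertices are adjacent if both belong to $S_i\sigma$ for some $i$ and some substitution $\sigma$. Paths have no repeated vertices, and their length is the number of edges.

The pattern $P$ is *bounded* if the lengths of the paths in $\Gamma(P)$ are bounded. It is *pure* if it contains no common function symbol of positive arity. Purity permits common constants anywhere, and common function symbols outside Skolem terms. The sort declaration of a Skolem symbol contributes a set $\{f(x_1,\dots,x_r)\}$, which affects neither property.

We shall use twice the fact that a graph has arbitrarily long paths if it has arbitrarily large connected subgraphs of bounded degree.

### 2.3 Systems and unification

A *system* over $P$ consists of a possibly infinite family of *copies* of the sets $S_i$, with variables renamed apart, and a set of equations. A *node* is a copy together with a subterm occurring in it. It is a *Skolem node* if that subterm is a Skolem term. Each equation equates two Skolem nodes. A *solution* is a substitution that makes the two sides of every equation identical.

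We recall the standard construction of most general solutions [2]. Let $\approx$ be the least equivalence relation on nodes that contains the equations and relates the corresponding arguments of any two equivalent nodes with the same leading function symbol. Suppose that the system has a solution $\gamma$. Then $\gamma$ is constant on each class, and we can define a value $\mu(c)$ for each class $c$ by recursion on the height of its $\gamma$-value. If $c$ contains only variables, $\mu(c)$ is a new variable. If $c$ contains a node with leading symbol $f$ and argument classes $c_1,\dots,c_r$, then $\mu(c)=f(\mu(c_1),\dots,\mu(c_r))$.

This defines a solution $\mu$ of which every solution is an instance. We write $V$ for the set of $\mu$-values of Skolem nodes, regarded as an induced subgraph of $\Gamma(P)$. The members of $V$ that come from one copy form a clique, the *image* of that copy. By construction, every Skolem subterm of a $\mu$-value belongs to $V$.

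**Lemma 2.1.** *The graph $\Gamma(P)$ has a path of length $L\ge1$ if and only if there is a solvable system with copies $e_1,\dots,e_L$, Skolem nodes $s_j,t_j$ in $e_j$, and equations $t_j=s_{j+1}$ for $j<L$, in which $s_1\mu,t_1\mu,\dots,t_L\mu$ are distinct. This is decidable in time elementary in $L+|P|$.*

*Proof.* These values form a path. Conversely, a path supplies such a system with a solution in which the listed nodes have distinct values. Their values remain distinct in the most general solution. There are only exponentially many systems to try. ∎

## 3 The un-Skolemization procedure

We first describe the output. It replaces terms by quantified variables in order of dependence, as in the construction of interpolants from refutations [10].

Let $U_n$ be the finite set of Skolem terms over $P$ of height at most $n$ in the variables $v_1,\dots,v_n$. The *level* of $t\in U_n$ is the largest $j$ such that $v_j$ occurs in $t$, or $0$ if $t$ is ground. Take a new variable $z_t$ for each $t\in U_n$, and let $Z_j$ list those for which $t$ has level $j$. Write $s^*$ for the result of replacing each maximal Skolem subterm $t$ of $s$ by $z_t$. For a theory $K$ over $P$, put
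$$\theta_n(K)=\exists Z_0\,\forall v_1\exists Z_1\cdots\forall v_n\exists Z_n\bigwedge_{i,\sigma:\;S_i\sigma\subseteq U_n}\psi_i\big((\bar x_i\sigma)^*,(\bar t_i\sigma)^*\big),$$
where $\sigma$ ranges over substitutions for $\bar x_i$. Taking $z_t$ to be the value of $t$ shows that $K\models\theta_n(K)$.

**Algorithm 3.1.** UNSKOLEMIZE$(P,K)$

Input: a pattern $P$ and a theory $K$ over $P$.

- Using Lemma 2.1, search for the least $\ell$ such that $\Gamma(P)$ has no path of length $\ell+1$.
- Compute the number $d$ of Lemma 3.2.
- Choose $n\ge d$ such that no term over $P$ of height at most $d$ has more than $n$ variables.
- Return $\theta_n(K)$.

The search terminates exactly when $P$ is bounded. For pure patterns, Theorem 4.2 tells us in advance whether it will.

Here are some examples. The patterns $(\{f(x),g(f(x))\})$ and $(\{g(x,y),g(y,x)\})$ are not acceptable in the sense of [13]. They are bounded, since every vertex has degree at most one. For the clause $R(x,y,g(x,y),g(y,x))$, the conjuncts that are actually used in the proof of Lemma 3.4 amount to
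$$\forall x\exists u\,R(x,x,u,u)\ \wedge\ \forall x\forall y\exists u\exists v\,\big(R(x,y,u,v)\wedge R(y,x,v,u)\big).$$
The patterns $(\{f(x),g(y)\})$ and $(\{f(x),f(f(x))\})$ are unbounded. So is $(\{f(x),g(x,y)\},\{h(y),g(x,y)\})$, although each of its two sets is acceptable, because of the path
$$f(x_1),\ g(x_1,y_1),\ h(y_1),\ g(x_2,y_1),\ f(x_2),\ \dots$$

Correctness rests on two properties of systems over a bounded pattern: their most general values are shallow, and their variables are nested.

**Lemma 3.2.** *Suppose that $\Gamma(P)$ has no path of length $\ell+1$. From $P$ and $\ell$ one can compute a number $d$ such that, in every solvable system, all members of $V$ have height at most $d$.*

*Proof.* Introduce an unknown term $X_u$ for each $u\in V$. A copy of $S_i$ whose Skolem nodes have the $\mu$-values $u_1,\dots,u_r$ requires $(X_{u_1},\dots,X_{u_r})$ to be an instance of $\bar t_i$. Assignments meeting all these requirements correspond to solutions of the system. They are therefore exactly the assignments $X_u=u\delta$, with $\delta$ a substitution.

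Arrange $V$ in a depth-first forest, as in the theory of tree-depth [16]. That is, choose a root in each component and delete it. In each component of what remains, continue from a neighbor of the deleted root. Every branch is a path, so it has at most $\ell+1$ vertices. Adjacent vertices lie on a common branch, and hence so does the image of each copy. Attach each copy to the deepest vertex of its image. Let $B(u)$ list $u$ and its ancestors.

A *condition of height $h$* says that a list of at most $\ell+1$ distinct unknowns is an instance of a given tuple of terms over $P$ of height at most $h$. On a fixed list there are finitely many such conditions, up to renaming. By unification, every satisfiable conjunction of them is a condition of height $\varphi(h)$, for a computable nondecreasing function $\varphi$ with $\varphi(h)\ge h$. Projecting away an unknown, or adding an unconstrained one, does not increase the height. The requirement of a single copy is a condition of height $d_0$, where $d_0$ is computable from $P$.

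Let $C(u)$ say that an assignment to $B(u)$ extends to the descendants of $u$ so as to satisfy all copies attached to $u$ or below it. Then $C(u)$ is the conjunction of the requirements attached to $u$ and the projections of the conditions $C(u')$ for the children $u'$ of $u$. By induction from the leaves, $C(u)$ is a condition of height $\varphi^{\ell+1}(d_0)$.

An assignment to $B(u)$ extends to a solution of the whole system exactly when it satisfies $C(u')$ for every $u'\in B(u)$. This is a condition of height $d=\varphi^{\ell+2}(d_0)$. It also says that the assignment is an instance of the tuple $B(u)$. Tuples with the same instances differ only by renaming, so $u$ has height at most $d$. ∎

For a variable $x$, let $V(x)$ be the set of members of $V$ in which $x$ occurs.

**Lemma 3.3.** *Let $P$ be bounded. If two variables $x,y$ occur in the image of one copy of a solvable system, then $V(x)\subseteq V(y)$ or $V(y)\subseteq V(x)$.*

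*Proof.* We first show that $V(x)$ is connected. Otherwise, split it into two nonempty parts with no edge between them. The image of a copy meets at most one part. Rename $x$ to a new variable in the values of the copies whose images meet the first part. An equation whose value contains $x$ joins two copies that are treated alike, and the other equations are unaffected. We obtain a solution that is not an instance of $\mu$, which is impossible.

Likewise $V(y)$ is connected. The two sets meet a common clique, so their union is connected. Suppose that $s\in V(x)\setminus V(y)$ and $t\in V(y)\setminus V(x)$. Let $Q$ be a path from $s$ to $t$ in the union. Let $Q_{i,j}$ result from $Q$ by renaming $x$ and $y$ to new variables $x_i$ and $y_j$. In the sequence
$$Q_{1,1},\ Q_{2,1},\ Q_{2,2},\ Q_{3,2},\ \dots$$
consecutive paths share an endpoint. Every vertex contains some $x_i$ or $y_j$, so it lies on at most two of these paths. Their union is an infinite connected subgraph of $\Gamma(P)$ of degree at most four. This contradicts boundedness. ∎

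**Lemma 3.4.** *Let $P$ be bounded, and let $d$ bound the heights of the members of $V$ in all solvable systems. If $n$ is chosen from $d$ as in Algorithm 3.1, then $\theta_n(K)$ is an un-Skolemization of every theory $K$ over $P$.*

*Proof.* Let $M$ be a structure for the common symbols with $M\models\theta_n(K)$. It suffices to build a model $N$ of $K$ that satisfies the same common sentences as $M$. For each $t\in U_n$ of level $k$, fix a witness function $W_t:M^k\to M$ for $z_t$, in such a way that these functions together satisfy $\theta_n(K)$.

The universe of $N$ is the set of ground terms built from the Skolem symbols, the common function symbols, and a new constant for each element of $M$. Function symbols are interpreted freely. Form the system that has one copy of $S_i$ for each substitution of elements of $N$ for $\bar x_i$, and that equates any two Skolem nodes with the same ground value. The given substitutions form a solution, which we write as $\mu\delta$. By the choice of equations, $u\mapsto u\delta$ is injective on $V$.

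*Ordering the variables.* Fix a linear order $\le$ on the variables occurring in $V$. Put $x\sqsubseteq y$ if $V(y)\subsetneq V(x)$, or if $V(y)=V(x)$ and $x\le y$. This is a partial order, and a member of $V$ containing $y$ contains every $x\sqsubseteq y$. Let the *index* of $y$ be the number of variables $x\sqsubseteq y$.

By Lemma 3.3, the variables in the image of a copy form a downward closed chain $y_1\sqsubset\dots\sqsubset y_k$, and $y_j$ has index $j$. The variables of each member of that image form an initial segment of the chain. A member containing $y_k$ contains the whole chain, so $k\le n$. Write $t^\circ$ for the result of replacing each variable of index $j$ in $t$ by $v_j$. If $u\in V$ has $k$ variables, then $u^\circ$ belongs to $U_n$ and has level $k$.

*Mapping $N$ onto $M$.* Define $h:N\to M$ by recursion on height. It sends each new constant to the element it names and commutes with the common function symbols. If $u\in V$ has the variables $y_1\sqsubset\dots\sqsubset y_k$, put
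$$h(u\delta)=W_{u^\circ}\big(h(y_1\delta),\dots,h(y_k\delta)\big).$$
This is well defined, since $u\delta$ determines $u$ and each $y_j\delta$ is a proper subterm of $u\delta$. On the remaining Skolem terms, $h$ is arbitrary. Interpret each predicate in $N$ as the inverse image under $h$ of its interpretation in $M$. Since $h$ is onto and there is no equality, induction on common formulae $\psi$ gives
$$N\models\psi(\bar a)\iff M\models\psi(h(\bar a)).\tag{1}$$

*Verifying $K$.* Consider a ground instance of the $i$th sentence of $K$. Let $y_1\sqsubset\dots\sqsubset y_k$ be the variables in the image of its copy. In the matrix of $\theta_n(K)$, assign $h(y_j\delta)$ to $v_j$ for $j\le k$, assign arbitrary elements to the other $v_j$, and evaluate the variables $z_t$ by the witness functions.

For every subterm $t$ of the image, $(t^\circ)^*$ now has the value $h(t\delta)$. For variables this is the chosen assignment. For Skolem terms it follows from the definition of $h$, because their variables form an initial segment of $y_1,\dots,y_k$. For terms with a common leading symbol it follows by induction.

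The renamed image lies in $U_n$, so it contributes a conjunct to $\theta_n(K)$. This conjunct gives $M\models\psi_i(h(\bar x_i\mu\delta),h(\bar t_i\mu\delta))$. By (1), the ground instance holds in $N$. Hence $N\models K$, and (1) also shows that $N$ and $M$ satisfy the same common sentences. ∎

For the converse we move a parity defect along a path, in the manner of Cai, Fürer and Immerman [4].

**Lemma 3.5.** *Let $\theta$ be a sentence of quantifier rank $q$ without Skolem symbols, possibly with equality. If $K_P\models\theta$ and $\theta$ implies every common consequence of $K_P$, then $\Gamma(P)$ has no path of length $2^{q+1}$.*

*Proof.* Suppose that there is such a path $u_0,\dots,u_L$, with $L=2^{q+1}$. Take it in the most general form given by Lemma 2.1. Thus there are substitutions $\sigma_j$ for $\bar x_{i_j}$ and terms $s_j,t_j\in S_{i_j}$ with $s_j\sigma_j=u_{j-1}$ and $t_j\sigma_j=u_j$. Moreover, $V=\bigcup_jS_{i_j}\sigma_j$ is closed under Skolem subterms.

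Let $T$ be the set of terms over $P$. For $\tau\in\mathbb Z_2^L$, define a structure $M_\tau$ on $T\times\mathbb Z_2$. We say that $(t,b)$ lies *over* $t$ and has *bit* $b$. A common function symbol $g$ of $P$ sends elements over $\bar t$ to $(g(\bar t),0)$. A tuple belongs to $R_i$ if it lies over $(\bar x_i\sigma,\bar t_i\sigma)$ for some $\sigma$ and meets the following requirement. For each $j$ with $(i_j,\sigma_j)=(i,\sigma)$, the bits $b,b'$ in the positions of $s_j,t_j$ satisfy
$$b+b'=\tau_j,\qquad b=0\text{ if }j=1,\qquad b'=0\text{ if }j=L.$$
Any other predicate of $\theta$ is empty. Any other function of $\theta$ is constant, with value $(x,0)$ for a fixed variable $x$. Write $M_0$ for the structure with $\tau=0$, and $M_j$ for the one in which only $\tau_j$ is $1$.

Interpreting the Skolem symbols in the same way as $g$ expands $M_0$ to a model of $K_P$. Hence $M_0\models\theta$.

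Next consider the common consequence
$$\chi=\forall\bar y\,\exists(z_t)_{t\in V}\bigwedge_{j=1}^LR_{i_j}\big((\bar x_{i_j}\sigma_j)^*,(\bar t_{i_j}\sigma_j)^*\big)$$
of $K_P$, where $\bar y$ lists the variables of $V$. Suppose that $M_1\models\chi$, and assign $(y,0)$ to each $y$ in $\bar y$. By induction on height, each witness $z_t$ lies over $t$. Indeed, $t=s\sigma_j$ for some $j$ and some $s\in S_{i_j}$, and the $j$th atom determines the first coordinate of $z_t$ from those in the positions of the variables of $s$. The bits $b_j$ of the witnesses $z_{u_j}$ therefore satisfy $b_0=b_L=0$ and $b_{j-1}+b_j=\tau_j$. Summing these equations gives $0=1$. Thus $M_1\not\models\chi$, and so $M_1\not\models\theta$.

It remains to show that Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game on $M_1$ and $M_0$. She maintains an interval $[a,b]$, initially $[0,L]$, such that no pebble lies over any $u_r$ with $a<r<b$. If Spoiler plays over such a $u_r$, she replaces the interval by the longer of $[a,r]$ and $[r,b]$. She then answers with the element that Spoiler chose, flipping its bit if it lies over one of $u_1,\dots,u_a$. This rule remains consistent with her earlier answers.

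After $q$ rounds we have $b-a\ge2$, so no pebble lies over $u_{a+1}$. No value of a common function lies over it either. Flipping the bits over $u_1,\dots,u_a$ is an isomorphism from $M_1$ to $M_{a+1}$. The structures $M_{a+1}$ and $M_0$ differ only on tuples containing an element over $u_{a+1}$. The pebbled tuples therefore satisfy the same atomic formulae. Hence $M_0$ and $M_1$ agree on $\theta$, a contradiction. ∎

**Theorem 3.6.** *For every pattern $P$, the following are equivalent in first-order logic without equality.*

*(a) $P$ is bounded.*

*(b) Every theory over $P$ has an un-Skolemization.*

*(c) Every clause set with pattern $P$ has an un-Skolemization.*

*(d) $K_P$ has an un-Skolemization.*

*When they hold, Algorithm 3.1 returns an un-Skolemization of every theory over $P$. When they fail, $K_P$ has no un-Skolemization even if the output may use equality.*

*Proof.* Lemmas 3.2 and 3.4 show that (a) implies (b) and that the algorithm is correct. Clearly (b) implies (c), and (c) implies (d). Lemma 3.5 shows that (d) implies (a), and it gives the last assertion. ∎

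In the message-sending step of [13], acceptability can therefore be replaced by boundedness of the clause set being sent. No weaker condition on the Skolem terms guarantees that a finite message retains all of its common consequences.

## 4 Recognizing bounded patterns

Put $\operatorname{tower}(0)=1$ and $\operatorname{tower}(k+1)=2^{\operatorname{tower}(k)}$. The class TOWER consists of the problems decidable in time $\operatorname{tower}(e(n))$ for some elementary function $e$. Completeness refers to elementary many-one reductions [17].

### 4.1 A decision procedure for pure patterns

The bound of Lemma 3.2 depends on the unknown number $\ell$. For pure patterns we remove this dependence. Let $w$ be the largest number of nodes in a copy. Let $\nu(h)$ be the number of terms over $P$ of height at most $h$, up to renaming. Put
$$D_w=0,\qquad D_k=\nu(D_{k+1})+1\quad(0\le k<w).$$

**Lemma 4.1.** *If $P$ is pure and bounded, then in every solvable system all members of $V$ have height at most $D_0$.*

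*Proof.* We prove the following claim by downward induction on $k$. The lemma is the case $k=0$.

> Let $\gamma$ be a solution of a system and let $n_0$ be a Skolem node. If every copy has at least $k$ nodes whose $\gamma$-values are at least as high as $n_0\gamma$, then $n_0\mu$ has height at most $D_k$.

If $k=w$, the copy of $n_0$ has no node of smaller $\gamma$-height. So $n_0$ has no arguments, and it is a constant.

Let $k<w$, and suppose that $n_0\mu$ has height greater than $D_k$. Follow a longest branch of this term. We obtain $\approx$-classes $c_0,c_1,\dots,c_{D_k}$, with $n_0\in c_0$, such that each $c_j$ with $j\ge1$ is an argument class of $c_{j-1}$ and all the values $\mu(c_j)$ have positive height. By purity, each of these classes contains a Skolem node.

*Links.* We successively choose Skolem nodes $n_j\in c_j$ and finite systems $L_j$. Given $n_{j-1}$, let $m_0$ be an argument of it in $c_j$. The node $m_0$ is joined to a Skolem node by a finite sequence of the steps that generate $\approx$. Stop at the first Skolem node, obtaining $m_0,\dots,m_r$, and put $n_j=m_r$.

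None of these steps is an equation, since none starts at a Skolem node. So for $1\le s\le r$, the nodes $m_{s-1}$ and $m_s$ are corresponding arguments of two equivalent nodes $p_s$ and $p'_s$. These are Skolem nodes by purity.

Let $L_j$ consist of fresh duplicates $e_0,\dots,e_r$ of the copies containing $m_0,\dots,m_r$, with equations between $p_s$ in $e_{s-1}$ and $p'_s$ in $e_s$. We call $L_j$ a *link*, with *input* $n_{j-1}$ in $e_0$ and *output* $n_j$ in $e_r$. In every solution of $L_j$, the nodes $m_0,\dots,m_r$ have the same value. Consequently:

> (∗) The value of the output is an argument of the value of the input, and of the value of every $p_s$.

*Applying the induction hypothesis.* Let $E_j=L_1\cdots L_j$ be obtained by equating each output with the next input. The solution $\gamma$ induces a solution of $E_j$. A copy in $L_i$, where $i\le j$, inherits $k$ nodes whose values are at least as high as $n_0\gamma$. It also has a node with the value $n_i\gamma$, which is lower than $n_0\gamma$ and at least as high as $n_j\gamma$. So every copy of $E_j$ has $k+1$ nodes whose values are at least as high as that of the final output.

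By induction, the most general output of $E_j$ has height at most $D_{k+1}$. There are $\nu(D_{k+1})+1$ values of $j$. Hence, for some $a<b$, the most general outputs of $E_a$ and $E_b$ agree up to renaming.

*Pumping.* Put $G=L_{a+1}\cdots L_b$. The systems $E_a$ and $E_aG$ have the same nonempty set of possible outputs. The possible outputs of a series $EG$ depend only on those of $E$. Therefore $E_aG^q$ is solvable for every $q$.

Take its most general solution. In each link, the values of the input, of $p_1,\dots,p_r$, and of the output form a walk in $\Gamma(P)$, and these walks are joined end to end. By (∗), the outputs decrease in height and so are distinct. Again by (∗), a vertex on the walk of a link either is that link's output or has it as an argument. It therefore lies on at most $\alpha+1$ of the walks, where $\alpha$ is the largest arity. The lengths of the walks are bounded independently of $q$. Thus $\Gamma(P)$ has arbitrarily large connected subgraphs of bounded degree, a contradiction. ∎

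**Theorem 4.2.** *Boundedness of pure patterns is decidable in time $\operatorname{tower}(O(|P|))$.*

*Proof.* Compute $n$ from $d=D_0$ as in Algorithm 3.1, and let $q$ be the quantifier rank of $\theta_n(K_P)$. If $P$ is bounded, this sentence is an un-Skolemization by Lemmas 4.1 and 3.4. By Lemma 3.5, it follows that $P$ is bounded exactly when $\Gamma(P)$ has no path of length $2^{q+1}$. Lemma 2.1 decides this in time elementary in $D_0+|P|$. Finally, $\nu(h)$ is elementary in $h+|P|$, and $D_0$ results from at most $|P|$ iterations. ∎

### 4.2 A matching lower bound

We use nested counters, as in Stockmeyer's lower bounds [19]. The additional difficulty is that $\Gamma(P)$ also contains all ill-formed configurations, and these must not create long paths. Throughout this subsection every function symbol is a Skolem symbol, and $\bot,\top$ are constants.

A *program* has finitely many registers, control symbols and rules. A *state* is a term $q(a_1,\dots,a_m)$, where $q$ is a control symbol and the arbitrary term $a_i$ is the content of register $i$. A *rule* is a pair of states with the same variables. Its register contents are variables and constants, except that it may use one *cell term* $c(p,a,r)$, whose arguments are variables or constants. A rule without a cell term is *plain*. A register that we do not mention holds the same new variable on both sides.

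The *state graph* has the states as vertices and the instances of rules as undirected edges. Programs thus run backward as well as forward. An edge *exposes* the corresponding instance of the cell term of its rule, if there is one. The pattern of a program has, for each rule, the set of all non-variable subterms of its two sides.

A *module* is a program with control symbols $\mathsf{in}$ and $\mathsf{out}$, whose registers are divided into arguments and work registers. States headed by $\mathsf{in}$ or $\mathsf{out}$ are *terminals*. Every module begins and ends with a plain rule that requires all work registers to hold $\bot$. It *computes* a finite relation $\rho$ on tuples of ground terms if two terminals are connected exactly when they are connected by the edges
$$\{\mathsf{in}(\bar a,\bot,\dots,\bot),\ \mathsf{out}(\bar b,\bot,\dots,\bot)\},\qquad(\bar a,\bar b)\in\rho.$$
A *call* inserts a duplicate of such a module between two control symbols of another program. The duplicate has new internal control symbols and new work registers, but the same cell symbols. It carries the caller's other registers along unchanged. Operations performed in sequence are always joined by new control symbols.

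Each cell symbol will come with a finite set of *valid* terms, and with a partition of all terms that it heads into *clusters* of bounded size. A module is *tame* if the following hold.

- The components of its state graph have bounded size.
- A component containing a terminal exposes only valid terms.
- The invalid terms exposed by any one component lie in a single cluster.

The pattern of a tame module is bounded. To see this, delete from its graph the finitely many constants and valid terms. Each remaining component meets at most one cluster. Deleting that cluster leaves only components of bounded size.

A *counter of length $N$* is a tame module with one argument that computes $\{(n_{i-1},n_i)\mid1\le i\le N\}$, for distinct ground terms $\bot=n_0,n_1,\dots,n_N=\top$. The single rule $\{\mathsf{in}(\bot),\mathsf{out}(\top)\}$ is a counter of length one.

Fix a counter of length $N$, a finite alphabet $A$ of constants, and a new cell symbol $c$. To *advance* a register is to call the counter on it. Encode words of length at most $N$ by
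$$[\varepsilon]=\bot,\qquad[ua]=c(n_{|u|+1},a,[u]).$$
The encodings of nonempty words are the valid terms for $c$.

To define the clusters, consider the graph on pairs of terms whose edges join $(n_{i-1},r)$ to $(n_i,c(n_i,a,r))$, for $1\le i\le N$, $a\in A$ and arbitrary $r$. Its components are trees of depth at most $N$ and branching at most $|A|$. Two terms $t=c(p,a,r)$ and $t'=c(p',a',r')$ belong to the same cluster if $(p,t)$ and $(p',t')$ lie in the same tree.

We use two operations on work registers $p$ and $r$. The operation $\mathsf{push}(a)$ advances $p$ and then replaces $r$ by $c(p,a,r)$. The rule $\mathsf{top}(a)$ changes no register and requires $r$ to have the form $c(p,a,r')$.

**Lemma 4.3.** *Suppose that a module is assembled from plain rules, calls to tame modules computing finite relations, and the operations $\mathsf{push}$ and $\mathsf{top}$. If $p$ and $r$ are changed only by $\mathsf{push}$, then the module is tame.*

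*Proof.* Call a state *main* if it is neither internal to a call nor in the middle of a push. A state between the two steps of a push is always adjacent to a main state. So a component with no main state lies inside one call, and it has the required properties.

Consider a component with a main state. Traversing a push moves the pair $(p,r)$ along an edge of the graph on pairs, and the other operations leave it unchanged. The pairs of all main states of the component therefore lie in one tree. Each content of a main state comes from that tree, from the registers of one fixed main state, or from a fixed finite set of ground terms. Hence there are boundedly many main states. Each part of the component that lies inside a call contains a terminal of that call, so it has bounded size and exposes only valid terms. The whole component therefore has bounded size.

Every other exposed term is the content of $r$ in a main state and has the content of $p$ as its first argument. All these terms lie in one cluster. If the component contains a terminal and an edge, its tree contains $(\bot,\bot)$, and these terms are valid. ∎

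**Lemma 4.4.** *Let deterministic finite automata define sets $I,E\subseteq A^N$ and a relation $T\subseteq A^N\times A^N$, where pairs of words are read letter by letter. One can construct a tame module $\mathsf{Next}$ computing*
$$\{(\bot,[u])\mid u\in I\}\ \cup\ \{([u],[u'])\mid(u,u')\in T\}\ \cup\ \{([u],\top)\mid u\in E\}.$$
*Its numbers of rules and registers exceed those of the counter by a factor polynomial in $|A|$ and the sizes of the automata.*

*Proof.* We construct four kinds of modules. Lemma 4.3 shows that each is tame, so we only have to determine what they compute. In a nontrivial component containing a terminal, every main state has $(p,r)=(n_{|v|},[v])$ for some word $v$.

$\mathsf{Load}(y)$ passes through control symbols $q_1,q_2$, each with a loop $\mathsf{push}(a)$ for every $a\in A$. These loops connect all words $v$. The rule from $q_1$ to $q_2$ requires $p=\top$ and changes $y$ from $\bot$ to the content of $r$. The module computes $\{(\bot,[u])\mid u\in A^N\}$.

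$\mathsf{Read}_b(l,y)$ passes through $q_1,q_2,q_3,q_4$. At $q_1$ and $q_4$ it has the loops $\mathsf{push}(a)$. At $q_2$ and $q_3$ it has, for each $a$, a loop that advances $l$ and then performs $\mathsf{push}(a)$. The transitions are as follows.

- From $q_1$ to $q_2$, apply $\mathsf{top}(b)$, and change $l$ from the content of $p$ to $\bot$.
- From $q_2$ to $q_3$, require $p=\top$ and $r=y$.
- From $q_3$ to $q_4$, change $l$ from $\bot$ to the content of $p$, and apply $\mathsf{top}(b)$.

Starting from $\mathsf{in}$, we can enter $q_2$ only if $l=n_i$ and the current word has length $i$ and last letter $b$. At $q_2$ and $q_3$, the register $l$ counts the letters pushed after these $i$ letters. It cannot retreat below $\bot$, so the first $i$ letters are preserved. Leaving toward $q_1$ or $q_4$ restores $l=n_i$. The module is symmetric, so the same holds when we start from $\mathsf{out}$. It therefore computes the identity on the pairs $(n_i,[u])$ such that $u\in A^N$ has $i$th letter $b$.

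$\mathsf{Check}(y,y')$ runs an automaton on a pair of words, using a work register $l$. It has a control symbol for each automaton state and begins in the initial one. For a transition on $(a,a')$ it advances $l$ and calls $\mathsf{Read}_a(l,y)$ and $\mathsf{Read}_{a'}(l,y')$. At an accepting state it may change $l$ from $\top$ to $\bot$ and exit.

If $y$ or $y'$ does not encode a word of length $N$, no transition can be completed. Otherwise, determinism makes the pairs consisting of an automaton state and a position into a forest, each tree of which has at most one vertex at position $N$. So the module computes the identity on the encodings of accepted pairs. A single word is checked in the same way.

Finally, $\mathsf{Next}(y)$ has a work register $y'$ and three parallel branches.

- Call $\mathsf{Load}(y)$ and check membership in $I$.
- Call $\mathsf{Load}(y')$, check $(y,y')$ for membership in $T$, call $\mathsf{Load}(y)$ backward, and exchange $y$ and $y'$.
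- Check membership in $E$, call $\mathsf{Load}(y)$ backward, and change $y$ from $\bot$ to $\top$.

They compute the three parts of the stated relation. The size bound is immediate from the construction. ∎

**Theorem 4.5.** *Boundedness of pure patterns is TOWER-complete. Moreover, for each $k\ge1$ there is a pure bounded pattern $P_k$ of size $2^{O(k)}$ such that every un-Skolemization of $K_{P_k}$ has quantifier rank at least $\operatorname{tower}(k-1)$.*

*Proof.* Apply Lemma 4.4 with $A=\{0,1\}$, $I=\{0^N\}$, $E=\{1^N\}$, and $T$ the binary successor relation without overflow. The automata do not depend on $N$, and the result is a counter of length $2^N+1$. Starting from $N_0=1$, we obtain counters of size $2^{O(k)}$ and length
$$N_k=2^{N_{k-1}}+1\ge\operatorname{tower}(k).$$

For a tame module $X$ with one argument that computes a finite relation, let $\mathsf{Run}(X)$ be the following module without arguments. It enters a control symbol with a loop that calls $X$ on a work register $y$. From there it may change $y$ from $\top$ to $\bot$ and exit. This module is tame by Lemma 4.3.

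Let $P_k$ be the pattern of $\mathsf{Run}(X)$, where $X$ is the counter of length $N_k$. It is bounded. A path from $\mathsf{in}$ to $\mathsf{out}$ in the state graph visits every counter value, so its length is at least $N_k$. By Lemma 3.5, an un-Skolemization of rank $q$ satisfies $2^{q+1}>N_k>2^{N_{k-1}}$. Hence $q\ge N_{k-1}\ge\operatorname{tower}(k-1)$.

For hardness, fix a deterministic one-tape machine deciding a language in TOWER. Given an input, choose $k$ elementary in its length so that the configurations of the computation fit into words of length $N_k$. Apply Lemma 4.4 with $I$ containing only the initial configuration, $T$ the successor relation, and $E$ the accepting configurations, which have no successors. These sets have automata of polynomial size.

The relation computed by $\mathsf{Next}$ is a partial function that is undefined at $\top$. It therefore connects $\bot$ to $\top$ exactly when the machine accepts. The same criterion decides whether the two terminals of $\mathsf{Run}(\mathsf{Next})$ with all registers $\bot$ are connected.

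Give this module two more registers, which every rule carries along unchanged. With new symbols $f,g$, add to its pattern the sets
$$\{f(x),\ \mathsf{in}(x,x',\bot,\dots,\bot),\ \bot\}\quad\text{and}\quad\{g(x'),\ \mathsf{out}(x,x',\bot,\dots,\bot),\ \bot\}.$$
If the machine accepts, then for all variables $x_i,x'_j$ there is a path from $f(x_i)$ to $g(x'_j)$ through states holding $x_i,x'_j$ in the new registers. These paths have disjoint interiors, so the pattern is unbounded.

If the machine does not accept, each component of the state graph is adjacent to at most one term headed by $f$ or $g$. A component adjacent to such a term contains a terminal, so it exposes only valid terms. Treat each term headed by $f$ or $g$ as a cluster by itself. The argument for tame modules then shows that the pattern is bounded.

The reduction is elementary, and TOWER is closed under complement. Membership in TOWER is Theorem 4.2. ∎

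### 4.3 Common function symbols inside Skolem terms

**Theorem 4.6.** *Boundedness of arbitrary patterns is undecidable, even when all common function symbols are unary.*

*Proof.* Hooper [9] proved that it is undecidable whether a deterministic Turing machine has an immortal configuration, that is, a state and an arbitrary infinite tape from which it never halts. The configuration space is compact. So if there is no immortal configuration, the lengths of all runs have a common bound.

Represent machine states by ternary Skolem symbols and tape letters by common unary symbols. Let $s$ be another common unary symbol. An instruction that reads $a$ in state $q$, writes $b$, enters $q'$ and moves right contributes
$$\{q(x,a(y),z),\ q'(b(x),y,s(z))\}.$$
If it moves left, it contributes, for each letter $e$,
$$\{q(e(x),a(y),z),\ q'(x,e(b(y)),s(z))\}.$$
Orient the edges from the first term to the second. Every vertex has at most one outgoing edge, so every path is the union of at most two directed paths. A directed path yields a run of the same length. Conversely, every finite run yields a directed path, whose vertices are distinct because of the third argument. The pattern is therefore bounded exactly when the machine has no immortal configuration. ∎

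## 5 Concluding remarks

For first-order logic without equality, and for its order-sorted version after relativization, we have determined which arrangements of Skolem terms always admit an exact finite report. They are the bounded patterns, and Algorithm 3.1 handles all of them. For pure patterns, an agent can also decide whether this guarantee is available. Both that decision and the report itself have non-elementary worst-case cost. Restrictions such as those of [13, 15] are therefore unavoidable in any efficient method that works by patterns.

The results have three limits. First, they classify patterns: a particular clause set with an unbounded pattern, such as a set of tautologies, may still have an un-Skolemization. Second, they concern the removal of function symbols, and they assume that private predicates have already been removed. Third, the positive half of Theorem 3.6 preserves equality-free consequences only. Its negative half also rules out a first-order equivalent of the second-order sentence $\exists F\,K_P$, which is the goal in [7, 20] and in the theory of partially ordered quantifiers [11]. We do not characterize the patterns for which that stronger elimination is possible.

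## References

[1] E. Amir and S. McIlraith. Partition-based logical reasoning for first-order and propositional theories. *Artificial Intelligence* 162, 2005.

[2] F. Baader and W. Snyder. Unification theory. In *Handbook of Automated Reasoning*, 2001.

[3] A. Blass and Y. Gurevich. Henkin quantifiers and complete problems. *Annals of Pure and Applied Logic* 32, 1986.

[4] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[5] R. Chadha and D. A. Plaisted. Finding logical consequences using unskolemization. In *ISMIS*, 1993.

[6] P. T. Cox and T. Pietrzykowski. A complete, nonredundant algorithm for reversed Skolemization. *Theoretical Computer Science* 28, 1984.

[7] D. Gabbay and H. J. Ohlbach. Quantifier elimination in second-order predicate logic. In *KR*, 1992.

[8] R. Hai and C. Quix. Rewriting of plain SO tgds into nested tgds. *PVLDB* 12(11), 2019.

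[9] P. K. Hooper. The undecidability of the Turing machine immortality problem. *Journal of Symbolic Logic* 31, 1966.

[10] G. Huang. Constructing Craig interpolation formulas. In *COCOON*, 1995.

[11] L. Henkin. Some remarks on infinitely long formulas. In *Infinitistic Methods*, 1961.

[12] H. J. Keisler and J. M. Keisler. Craig interpolation for networks of sentences. *Annals of Pure and Applied Logic* 163, 2012.

[13] D. Kim. Distributed agent-based automated theorem proving in order-sorted first-order logic. arXiv:1609.02320, 2016.

[14] P. G. Kolaitis, R. Pichler, E. Sallinger and V. Savenkov. Nested dependencies: structure and reasoning. In *PODS*, 2014.

[15] W. McCune. Un-Skolemizing clause sets. *Information Processing Letters* 29, 1988.

[16] J. Nešetřil and P. Ossona de Mendez. *Sparsity: Graphs, Structures, and Algorithms*. Springer, 2012.

[17] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8, 2016.

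[18] M. Sevenster. Dichotomy result for independence-friendly prefixes of generalized quantifiers. *Journal of Symbolic Logic* 79, 2014.

[19] L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

[20] D. Gabbay, R. A. Schmidt and A. Szałas. *Second-Order Quantifier Elimination: Foundations, Computational Aspects and Applications*. College Publications, 2008.

[21] S. Zheng and R. A. Schmidt. Saturation-based Boolean conjunctive query answering and rewriting for the guarded quantification fragments. arXiv:2208.05365, 2022.
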